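\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\def\myparagraph#1{\vspace{4pt}\noindent{\bf #1~~}}
\def\calQ{{\cal Q}}
\def\calL{{\cal L}}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\sd{{\rm sd}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\Refresh{\mbox{\tt Refresh}}

\begin{document}

\title{\Large\bf Minimizing a sum of submodular functions in additive time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a sum of submodular terms can be minimized in time that is {\em additive} over the terms.
Up to a subpolynomial factor, a term on $k$ variables with polynomially bounded values contributes
$k^2$ evaluations and $k^{O(1)}$ arithmetic operations, regardless of the other terms and of how they overlap.
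The number of evaluations matches the best bound known for minimizing that term alone.
The same running time holds for minimum cost submodular flows and for sums of $L^\natural$-convex functions.

We also give a deterministic capacity scaling algorithm with small exponents.
For general terms it replaces the product of sums in Kolmogorov's bound by the corresponding sum of products.
\end{abstract}

\section{Introduction}
This paper is about the complexity of minimizing a function
\begin{equation}
f(S)=\sum_{Q\in\calQ} f_Q(S\cap Q)\qquad\quad S\subseteq V
\label{eq:f}
\end{equation}
where $\calQ$ is a family of subsets of an $n$-element set $V$ and the terms $f_Q:2^Q\rightarrow\Z$ are submodular.
Let $U\ge 2$ bound the absolute values of the terms, and let $EO_Q$ be the time to evaluate $f_Q$.
If the sets $Q$ are disjoint then the terms can be minimized one by one, and the best known
algorithms~\cite{LSW,EN} spend time $\tilde O(|Q|^2EO_Q+|Q|^3)$ on term $Q$. How much more does it cost when the sets overlap?

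Kolmogorov~\cite{Kol} cast~\eqref{eq:f} as a submodular flow problem and asked for bounds that reflect
the contribution of each term. He proved the bound $O((n+\sum_Q\alpha_Q)(n+\sum_Q\beta_Q)\log U)$,
in which a general term has $\alpha_Q=|Q|^2$ and $\beta_Q$ is the time to explore its exchange graph.
This is at least quadratic in the number of terms. Two incomparable improvements are known.
\begin{itemize}
\item Axiotis et al.~\cite{Axiotis} use $\tilde O(\max_Q|Q|^2)$ rounds. Each round computes a maximum flow on
the whole instance and performs $|Q|^2$ minimizations of each term. The dependence on the number of terms is almost linear,
but one large term multiplies the cost of all the others.
\item Dong et al.~\cite{Dong} use only $\tilde O(\sum_Q|Q|)$ subgradients of individual terms. The rest of their
running time is a large polynomial in the size of the whole instance.
\end{itemize}
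Our main result obtains both advantages at once and removes the interaction between terms of different sizes.
Below, $h_Q$ is the time to compute one exchange capacity of $f_Q$ (see section~\ref{sec:form}).

\begin{theorem}\label{th:main}
There is an absolute constant $c_0$ such that the following holds. Let
$$
M=n+\sum_{Q\in\calQ}\left(|Q|^2EO_Q+|Q|^{c_0}\right)
$$
and suppose that $U\le M^{O(1)}$. Then a minimizer of $f$ can be found with high probability in time $M^{1+o(1)}$.
For any of the terms, $|Q|^2EO_Q$ may be replaced by $|Q|^3h_Q$.
\end{theorem}

Lowering the exponent of $|Q|^2EO_Q$ would improve on the best known bound for a single submodular function.
The algorithm uses these evaluations to compute about $|Q|$ subgradients of the Lov\'asz extension, and that many
are necessary even for one term~\cite{CLSW}. The constant $c_0$, on the other hand, is large.
Our second algorithm calls the oracles more often but has small exponents.
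Let $h'_Q$ be the time to find a minimizer of $f_Q(S)-z(S)$ for a given $z\in\R^Q$.

\begin{theorem}\label{th:det}
For each term let $\beta_Q=|Q|^2h_Q$ or $\beta_Q=|Q|^2+|Q|h'_Q$, according to the available oracle.
A minimizer of $f$ can be found deterministically in time
$\bigl(n+\sum_Q|Q|^2\beta_Q\bigr)^{1+o(1)}\log U$.
\end{theorem}

Up to the subpolynomial factor this is never worse than~\cite{Axiotis}. For example, take $O(n)$ pairwise terms and
$n^{1/5}$ terms of size $n^{1/5}$ with $h'_Q=\tilde O(|Q|)$. The bounds of~\cite{Kol}, of~\cite{Axiotis} and of
theorem~\ref{th:det} are about $n^2$, $n^{7/5}$ and $n$, respectively.

\myparagraph{Applications}
We derive theorem~\ref{th:main} from a result about sums of $L$-convex functions (theorem~\ref{th:L}).
It gives the same additive bound for two more general problems.
\begin{itemize}
\item[(a)] {\em Minimum cost submodular flow}~\cite{EG} whose submodular function has the form~\eqref{eq:f}.
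Each arc contributes $O(1)$ to $M$. Thus a minimum cost flow problem with $m$ arcs remains solvable in time $m^{1+o(1)}$
after adding arbitrary submodular constraints whose contributions sum to $O(m)$.
\item[(b)] {\em Sums of $L^\natural$-convex functions}~\cite{Murota}. These include convex multi-label energies with high-order terms.
The number of labels may be any polynomial in $M$.
\end{itemize}

\myparagraph{Related work}
For general submodular flows, the push-relabel method of Fujishige and Zhang~\cite{FZ} finds a maximum flow with a cubic number
of exchange capacity computations. Lee et al.~\cite{LSW} handle costs with a nearly quadratic number of evaluations.
In both bounds the relevant size is that of the whole ground set; in theorem~\ref{th:main} the same exponents apply term by term.
First-order methods for~\eqref{eq:f} were developed in~\cite{SK,ENV}, among others.
Approximation algorithms for cardinality-dependent terms were given in~\cite{VBK}.

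Our algorithms build on three earlier ideas. From Chen et al.~\cite{Chen22} we take descent by short $\ell_1$ steps with
lazily updated gradients, and we use the data structures of~\cite{Chen24,Brand24} as black boxes.
(A recent preprint~\cite{NearLinear} solves ordinary minimum cost flow in near-linear time, but we need dynamic structures.)
From Dong et al.~\cite{Dong} we take the idea of approximating each term from two sides, and of calling its oracle only when the answer
must reduce one of two volumes. Their test uses a centroid of the entire feasible region.
Ours uses two log-partition functions local to the term, as in the entropic barrier~\cite{BE}.
Finally, theorem~\ref{th:det} approximates residual functions by cut functions, as in~\cite{Devanur,Axiotis}.

Two ingredients are new. First, if an $L$-convex term does not look locally like a graph, up to a factor $|Q|^{O(1)}$,
then two explicit oracle calls make progress (section~\ref{sec:term}). Second, by weighting the terms in the potential function,
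this distortion can be charged to the term that causes it (section~\ref{sec:scaling}).

\section{Problem formulation}\label{sec:form}
Running time means oracle time plus the number of arithmetic operations on reals.
Upper bounds on the oracle times are assumed to be known.
We write $z(S)=\sum_{i\in S}z_i$, and $\chi_S$ is the indicator vector of $S$.
As in~\cite{Kol}, we subtract a greedy base from every term and drop a constant. So we assume that
\begin{equation}
f(S)=d(S)+\sum_{Q\in\calQ}f_Q(S\cap Q),\qquad d\in\Z^V,\quad |Q|\ge2,\quad f_Q\ge0,\quad f_Q(\varnothing)=f_Q(Q)=0 .
\label{eq:normal}
\end{equation}

\myparagraph{Base polyhedra}
Let $H_Q=\{z\in\R^Q\mid z(Q)=0\}$ and $B(f_Q)=\{z\in H_Q\mid z(S)\le f_Q(S)\;\;\forall S\subseteq Q\}$.
A base $z\in B(f_Q)$ has the residual function $\bar f_Q=f_Q-z\ge0$ and the {\em exchange capacities}
$\bar c_{ij}=\min\{\bar f_Q(S)\mid i\in S,\,j\notin S\}$. The Lov\'asz extension is
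$$
\hat f_Q(p)=\max_{z\in B(f_Q)}\ip pz=\int_{\R}f_Q(\{i\mid p_i>\alpha\})\,d\alpha .
$$

\myparagraph{$L$-convex terms}
A convex function $g:\R^Q\rightarrow\R$ is {\em $L$-convex}~\cite{Murota} if
$g(p\wedge q)+g(p\vee q)\le g(p)+g(q)$ and $g(p+\alpha\chi_Q)=g(p)$ for all $p,q\in\R^Q$, $\alpha\in\R$.
Its subgradients lie in $H_Q$. Examples are $\hat f_Q$ and convex functions of a difference $p_i-p_j$.

\begin{theorem}\label{th:L}
For $Q\in\calQ$ let $g_Q:\R^Q\rightarrow\R$ be $L$-convex, non-negative and $U$-Lipschitz, with $g_Q(0)\le U$.
Suppose that an oracle returns its value and a subgradient in time $T_Q$.
Let $M=n+\sum_Q(|Q|T_Q+|Q|^{c_0})$ and $U\le M^{O(1)}$. In time $M^{1+o(1)}$ one can compute, with high probability,
vectors $p\in\R^V$ and $z_Q\in H_Q$ such that $\sum_Qz_Q=0$ and
\begin{equation}
\sum_Qg_Q(p)\;\le\;\sum_Q\;\min_{q\in[-U,U]^Q}\bigl[\,g_Q(q)-\ip q{z_Q}\,\bigr]+\frac1U\,.
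\label{eq:cert}
\end{equation}
In particular, $\sum_Qg_Q(p)\le\sum_Qg_Q(q)+1/U$ for all $q\in[-U,U]^V$.
\end{theorem}
Here and below, vectors are restricted to $Q$ or extended by zeros as needed. We assume that $M$ exceeds a sufficiently large constant.

\myparagraph{Circulations and tensions}
Consider a multigraph $(V,E)$ in which every edge $ij$ has a fixed orientation.
For $\varphi\in\R^E$ let $\partial\varphi=\sum_{ij}\varphi_{ij}(\chi_i-\chi_j)$.
The {\em circulations} ($\partial\varphi=0$) and the {\em tensions} (vectors $(p_i-p_j)_{ij\in E}$) are orthogonal complements in $\R^E$.
We use the min-ratio cycle solver of~\cite{Chen24} and the min-ratio cut structure of~\cite{Brand24}, in the following common normalization.

\begin{theorem}[\cite{Chen24,Brand24}]\label{th:DS}
Let $|V|,|E|=O(M)$, and let $\calL$ be the space of circulations or the space of tensions.
Each edge has a slope $\pi_e$ and a length $\ell_e>0$, with $|\pi_e|,\ell_e,1/\ell_e\le M^{O(1)}$.
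For some $\kappa=M^{-o(1)}\le 1$ there is a deterministic data structure that maintains a vector $\xi\in\calL$, initially zero.
It supports reading $\xi_e$, updating $(\pi_e,\ell_e)$, and requesting a {\em step}. On a request it does one of the following.
\begin{itemize}
\item It adds to $\xi$ a vector $\xi'\in\calL$ with $\sum_e\ell_e|\xi'_e|\le1$ and $\ip\pi{\xi'}\le-\kappa$.
It then {\em reports} a set of edges, including every $e$ for which $\xi_e$ has changed by at least $1/\ell_e$ since $e$ was last reported or updated.
\item It {\em declines}, in which case $|\ip\pi{\xi'}|\le\sum_e\ell_e|\xi'_e|$ for all $\xi'\in\calL$.
\end{itemize}
Initialization and $N$ operations take time $O((M+N)/\kappa)$, and $s$ steps produce at most $s/\kappa$ reports.
\end{theorem}
By LP duality, if the structure declines then
\begin{equation}
\mbox{there is a vector $r$ with }\;\pi-r\in\calL^\perp\;\mbox{ and }\;|r_e|\le\ell_e\;\mbox{ for all }e .
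\label{eq:decline}
\end{equation}

Section~\ref{sec:red} derives theorem~\ref{th:main} and the applications from theorem~\ref{th:L}.
Sections~\ref{sec:term} and~\ref{sec:scaling} prove theorem~\ref{th:L}. Section~\ref{sec:det}, which can be read independently
of these, gives the algorithm for theorem~\ref{th:det}.

\section{Reductions to a sum of $L$-convex terms}\label{sec:red}
In each reduction, theorem~\ref{th:L} is applied with $U$ replaced by a sufficiently large $U'=M^{O(1)}$.

\begin{proof}[Proof of theorem~\ref{th:main}]
Add a node $0$. Let $g$ be the sum of the terms $\hat f_Q$, the terms $d_i(p_i-p_0)^+$ for $d_i>0$,
and the terms $|d_i|(1-p_i+p_0)^+$ for $d_i<0$. Put $d^-=\sum_i\min(d_i,0)$ and $S_\alpha=\{i\mid p_i-p_0>\alpha\}$. Then
$$
g(\chi_S)+d^-=f(S)\qquad\mbox{and}\qquad g(p)+d^-\ge\int_0^1f(S_\alpha)\,d\alpha .
$$
Take $p$ from theorem~\ref{th:L} and a uniform $\alpha\in(0,1)$. Then $\E f(S_\alpha)\le\min f+1/U'$.
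Since $f$ is integer-valued, $S_\alpha$ is a minimizer with probability at least $1-1/U'$.

The oracle for $\hat f_Q$ must find the greedy base for an ordering $i_1,\ldots,i_k$ of $Q$. This takes $k$ evaluations.
It can also be done with fewer than $k^2$ exchange capacities. Start from the base $0$, and for $a=1,\ldots,k-1$ move as much as possible
to $i_a$ from each $i_b$, $b>a$, in turn. After the move from $i_b$ some tight set contains $i_a$ and avoids $i_b$,
and it stays tight during the remaining moves to $i_a$. Tight sets form a lattice, so by induction $\{i_1,\ldots,i_a\}$ becomes tight and remains so.
\end{proof}

A function $F:\Z^Q\rightarrow\Z$ is {\em $L^\natural$-convex} if $\tilde F(x,x_0)=F(x-x_0\chi_Q)$ is submodular on $\Z^{Q\cup\{0\}}$.

\begin{proposition}
Let $F_Q:\Z^Q\rightarrow\Z$ be $L^\natural$-convex, non-negative and $U$-Lipschitz, with $F_Q(0)\le U$ and evaluation time $EO_Q$.
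If $\sum_QF_Q$ has a minimizer in $[-U,U]^V$, then a minimizer can be found within the bounds of theorem~\ref{th:main}.
\end{proposition}
\begin{proof}
The function $g_Q(p)=\int_0^1\tilde F_Q(\lfloor p+\alpha\chi_{Q\cup\{0\}}\rfloor)\,d\alpha$ is an $L$-convex extension of
$\tilde F_Q$~\cite[Chapter~7]{Murota}. On each unit cube it is a Lov\'asz extension, so its oracle needs $O(|Q|)$ evaluations.
Take $p$ from theorem~\ref{th:L} and output $x_i=\lfloor p_i+\alpha\rfloor-\lfloor p_0+\alpha\rfloor$ for a uniform $\alpha\in(0,1)$.
The expected cost is $\sum_Qg_Q(p)$, and we conclude as above.
\end{proof}

In the minimum cost submodular flow problem we are given a digraph on $V$ with $m$ arcs, and integer costs $c_e$ and bounds $l_e\le0\le u_e$
of absolute value at most $U$. The goal is to minimize $\ip cx$ subject to $l\le x\le u$ and $-\partial x\in\sum_QB(f_Q)$, with $f_Q$ as in~\eqref{eq:normal}.
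An instance in which $x=0$ is infeasible is brought to this form by adding expensive artificial arcs and translating $x$.
The following is proved in Appendix~A.

\begin{proposition}\label{prop:SF}
With $M$ and $U$ as in theorem~\ref{th:main}, an optimal integer flow can be found with high probability in time $(M+m)^{1+o(1)}$.
\end{proposition}

\section{Processing a single term}\label{sec:term}
In this section we fix a term $Q$, write $k=|Q|$ and $H=H_Q$, and drop the subscript.
Price vectors in $\R^Q$ are identified with their projections onto $H$. Let $\delta=1/(MU^3)$, and for $x,y\in H$ define
$$
g(y)=g_Q(y)+\tfrac\delta2\|y\|^2,\qquad\quad g^*(x)=\max_{y\in H}\,[\,\ip yx-g(y)\,].
$$
Function $g$ is $L$-convex, because $\|y\|^2=\frac1k\sum_{i<j}(y_i-y_j)^2$ on $H$.

\subsection{Models and their potential}
We maintain convex {\em models} $A\le g$ and $B\le g^*$. Initially they are
$$
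A_0(y)=\tfrac\delta2\|y\|^2,\qquad\quad B_0(x)=\tfrac1{4U}\|x\|^2-2U .
$$
The second is valid since $g(y)\le2U+U\|y\|^2$. A {\em query at $y$} calls the oracle once. It replaces $A$ by its maximum with
the tangent to $g$ at $y$, and $B$ by its maximum with $x\mapsto\ip yx-g(y)$.
We will always have $A\ge A_0$ and $B\ge B_0$. Also $g^*(x)\le\|x\|^2/(2\delta)$. Hence for some $\Lambda=M^{O(1)}$
\begin{equation}
\|x\|^2/\Lambda-\Lambda\;\le\;A(x),\,B(x)\;\le\;\Lambda(1+\|x\|^2)\qquad\forall x\in H .
\label{eq:quad}
\end{equation}

The main algorithm supplies a price $p\in H$, a flow $z\in H$ and a number $\theta>0$. Put $\lambda=10k/\theta$ and
$$
a=\min_y\,[A(y)-\ip yz],\qquad b=\min_x\,[B(x)-\ip px],\qquad\Gamma=-a-b-\ip pz .
$$
We have $g^*(z)\le-a$ and $g(p)\le-b$, so $\Gamma$ bounds the duality gap of the term:
\begin{equation}
0\le g(p)+g^*(z)-\ip pz\le\Gamma .
\label{eq:gap}
\end{equation}
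The {\em potential} of the term is
\begin{equation}
\Phi_Q=\log\int_He^{-\theta(A(y)-\ip yz)}dy+\log\int_He^{-\theta(B(x)-\ip px)}dx .
\label{eq:Phi}
\end{equation}
Let $Y$ and $X$ be random vectors whose densities are proportional to the two integrands.
We need some standard facts about such distributions; see Appendix~B. Standard deviation is denoted by $\sd$.

\begin{proposition}\label{prop:LC}
Let $W:H\rightarrow\R$ be convex with $\|x\|^2/P-P\le W(x)\le P(1+\|x\|^2)$, where $P\ge k$.
Let $Z=\int e^{-W}$, and let $X$ have density $e^{-W}/Z$ and covariance $\Sigma$.
Call a point $x$ {\em central} if $\|\Sigma^{-1/2}(x-\E X)\|\le1/10$.
\begin{itemize}
\item[(a)] $|\log Z+\min W|=O(k\log P)$, and $\|\E X\|,\|\Sigma\|,\|\Sigma^{-1}\|\le P^{O(1)}$.
\item[(b)] If an affine function $l$ is at least $\min W+10k$ at some central point, then replacing $W$ by $\max(W,l)$ decreases $\log Z$ by at least $1/12$.
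\item[(c)] If $\sigma=\sd\ip qX\le1/2$ then $\log\E e^{\ip qX}\le\ip q{\E X}+6\sigma^2$.
\item[(d)] Given $\eta\in(0,1)$, with $(k\eta^{-1}\log P)^{O(1)}$ evaluations of $W$ and arithmetic operations one can compute,
with probability $1-P^{-10}$, a number in $[\min W-1,\min W]$, a point $\hat x$ with $\|\Sigma^{-1/2}(\hat x-\E X)\|\le\eta$,
and a matrix $\hat\Sigma$ with $\Sigma\preceq\hat\Sigma\preceq4\Sigma$.
\end{itemize}
\end{proposition}

In section~\ref{sec:scaling} we show that $\|p\|,\|z\|,\theta,1/\theta\le M^{O(1)}$ at all times.
The proposition then applies to both integrals in~\eqref{eq:Phi}, with $M\le P\le M^{O(1)}$. Part (a) gives
\begin{equation}
\Phi_Q=\theta\,(\Gamma+\ip pz)\pm O(k\log M).
\label{eq:Laplace}
\end{equation}
Part (d) evaluates only the models and makes no oracle calls. It gives lower estimates $\hat a\le a$, $\hat b\le b$
for which $\hat\Gamma=-\hat a-\hat b-\ip pz$ lies in $[\Gamma,\Gamma+\lambda]$.

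To keep the models small we occasionally {\em prune} them, by setting
$$
A(y):=\max\{A_0(y),\ip yz+\hat a\},\qquad B(x):=\max\{B_0(x),\ip px+\hat b\}.
$$
The new models lie below the old ones, and $\Gamma$ grows by at most $\lambda$. By~\eqref{eq:Laplace} there is an integer
$N_Q=O(k\log M)$ such that pruning increases $\Phi_Q$ by at most $N_Q/24$.

\subsection{Procedure $\Refresh$}
The procedure in Figure~\ref{fig:refresh} improves the models until the term can be summarized by weights on the edges of a clique.
Its parameters are
$$
K=4000k^4,\qquad\epsilon=1/(5k^2K),\qquad\eta=\kappa\epsilon/4 .
$$

\begin{figure}[!t]
\centering
\framebox{\begin{minipage}{0.95\textwidth}
\begin{itemize}
\item[R1] By proposition~\ref{prop:LC}(d), compute $\hat\Gamma$ and estimates $(\hat y,\hat\Sigma_Y)$ for $Y$ and $(\hat x,\hat\Sigma_X)$ for $X$. Let
$$
u=\hat y-p,\qquad v=\hat x-z,\qquad\sigma_{ij}=\|\hat\Sigma_Y^{1/2}(\chi_i-\chi_j)\|,\qquad D_{ij}=|u_i-u_j|+\sigma_{ij}.
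$$
\item[R2] Find $\zeta\in H$ with $\|\hat\Sigma_Y^{-1/2}\zeta\|\le1/40$ such that $\omega=u+\zeta$ satisfies
$$
D_{ij}\le42k^3\,|\omega_i-\omega_j|\qquad\forall i\ne j .
$$
Sort $Q$ so that $\omega_{i_1}>\ldots>\omega_{i_k}$. For $j<k$ let
$$
S_j=\{i_1,\ldots,i_j\},\qquad\Delta_j=\omega_{i_j}-\omega_{i_{j+1}},\qquad\sigma_j=(\chi_{S_j}^\top\hat\Sigma_X\chi_{S_j})^{1/2}.
$$
\item[R3] If $\ip{y-p}v+\hat\Gamma>3\lambda$ for some $y\in\{\hat y,\hat y-\zeta\}$, query at $y$ and go to R6.
\item[R4] If $\Delta_j\,(v(S_j)+\sigma_j/40)>\hat\Gamma+2\lambda$ for some $j$, query at $\hat y+\zeta$ and at $p+\Delta_j\chi_{S_j}$, and go to R6.
\item[R5] Set $\gamma=4\lambda-\ip uv$ and $R_{ij}=K\gamma/D_{ij}$. Return.
\item[R6] On every $N_Q$-th execution of this step in the current phase, prune the models. Go to R1.
\end{itemize}
\end{minipage}}
\caption{\it {\bf Procedure $\Refresh(Q)$.} Phases are defined in section~\ref{sec:scaling}.}
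\label{fig:refresh}
\end{figure}

In step R2 we try $\zeta=\hat\Sigma_Y^{1/2}\xi/40$, where the coordinates of $\xi$ in an orthonormal basis of $H$
are independent and uniform on $[-k^{-1/2},k^{-1/2}]$. Then $40(\zeta_i-\zeta_j)/\sigma_{ij}$ is the inner product of $\xi$ with a unit vector.
That vector has a coordinate of magnitude at least $k^{-1/2}$, so the inner product has density at most $k/2$.
Hence $|\omega_i-\omega_j|<\sigma_{ij}/(40k^3)$ has probability at most $1/k^2$. With probability at least $1/2$ this happens for no pair,
and then $D_{ij}\le|\omega_i-\omega_j|+\frac{41}{40}\sigma_{ij}\le42k^3|\omega_i-\omega_j|$. So $O(\log M)$ attempts suffice with high probability.

A pass that reaches step R6 will be called a {\em round}. It makes at most two queries.

\begin{proposition}\label{prop:round}
The queries of each round decrease $\Phi_Q$ by at least $1/12$.
\end{proposition}
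\begin{proof}
All quantities refer to the start of the round. Queries only raise the models, so it suffices to find one
new affine piece to which proposition~\ref{prop:LC}(b) applies.
Let $e(y)=g(y)-\ip yz-a$. This function is $L$-convex and non-negative, and $e(p)\le\Gamma$.
The piece that a query at $y$ adds to $B$ satisfies
$$
[\ip yx-g(y)]-\ip px-b=\ip{y-p}{x-z}+\Gamma-e(y).
$$
So a query at $y$ suffices in each of two cases:
\begin{itemize}
\item[(i)] $y$ is central for $Y$ and $e(y)\ge\lambda$;
\item[(ii)] $\ip{y-p}{x-z}+\Gamma-e(y)\ge\lambda$ for some $x$ that is central for $X$.
\end{itemize}
Since $\eta\le1/20$ and $\hat\Sigma\preceq4\Sigma$, the points $\hat y$ and $\hat y\pm\zeta$ are central for $Y$.
Likewise every $x$ with $\|\hat\Sigma_X^{-1/2}(x-\hat x)\|\le1/40$ is central for $X$.

In step R3 we have $\ip{y-p}{\hat x-z}+\Gamma>2\lambda$. So (i) holds, or (ii) holds with $x=\hat x$.

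Now consider step R4, and suppose that (i) fails at $\hat y+\zeta=p+\omega$, i.e.\ $e(p+\omega)<\lambda$.
Up to a multiple of $\chi_Q$, the second query point $y=p+\Delta_j\chi_{S_j}$ equals
$$
\bigl((p+\omega)\vee(p+\omega_{i_{j+1}}\chi_Q)\bigr)\wedge(p+\omega_{i_j}\chi_Q).
$$
Applying submodularity twice and using $e\ge0$, we get
\begin{equation}
e(y)\le e(p+\omega)+2e(p)<\lambda+2\Gamma .
\label{eq:key}
\end{equation}
There is a central point $x$ with $x(S_j)=\hat x(S_j)+\sigma_j/40$. For this point $\ip{y-p}{x-z}>\Gamma+2\lambda$, so (ii) holds.
\end{proof}

Inequality~\eqref{eq:key} is the only use of submodularity in the proof of theorem~\ref{th:L}.
In what follows, $\sum_{ij}$ runs over unordered pairs in $Q$.

\begin{proposition}\label{prop:return}
When $\Refresh$ returns, the following holds.
\begin{itemize}
\item[(a)] $\gamma\ge\Gamma+\lambda$.
\item[(b)] For all $i\ne j$, both $|u_i-u_j|$ and $\sd(Y_i-Y_j)$ are at most $D_{ij}$.
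\item[(c)] For all $q\in\R^Q$, both $|\ip qv|$ and $\sd\ip qX$ are at most $\sum_{ij}R_{ij}|q_i-q_j|$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (a) follows from the test in R3 with $y=\hat y$, and (b) from the definition of $D_{ij}$.
For (c), put $c_j=\Delta_jv(S_j)$. The test in R3 with $y=\hat y-\zeta$ gives $\ip{u-\zeta}v\le3\lambda$. Therefore
$$
\sum_jc_j=\ip\omega v=2\ip uv-\ip{u-\zeta}v\ge2(4\lambda-\gamma)-3\lambda\ge-2\gamma .
$$
The tests in R4 give $c_j+\Delta_j\sigma_j/40\le\hat\Gamma+2\lambda\le2\gamma$ for all $j$.
It follows that $-2(k-1)\gamma\le c_j\le2\gamma$ and $\Delta_j\sigma_j\le80k\gamma$. Using step R2, we obtain
$$
|v(S_j)|+\sigma_j\;\le\;82k\gamma/\Delta_j\;\le\;82\cdot42\,k^4\gamma/D_{i_ji_{j+1}}\;\le\;R_{i_ji_{j+1}} .
$$
Now (c) follows, since $\sd\,X(S_j)\le\sigma_j$ and $\ip qx=\sum_j(q_{i_j}-q_{i_{j+1}})\,x(S_j)$ for all $x\in H$.
\end{proof}

\section{Scaling algorithm}\label{sec:scaling}
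Let $(V,E)$ be the multigraph that has a separate clique $E_Q$ on each set $Q$.
We maintain a circulation $\varphi$ and the tension of a vector $p\in\R^V$ in the two structures of theorem~\ref{th:DS}.
The flow of term $Q$ is $z_Q=\partial(\varphi|_{E_Q})$, so $\sum_Qz_Q=0$.

The algorithm runs in phases with a parameter $t$. The first phase has $t=1/U$, and $t$ is doubled after each phase.
When $\Refresh(Q)$ returns, we update every edge $ij\in E_Q$ as follows.
$$
\begin{array}{lcc}
 & \mbox{slope} & \mbox{length}\\[2pt]
\mbox{circulation structure:}\quad & t(\hat y_i-\hat y_j) & \quad t\epsilon D_{ij}\quad\\[2pt]
\mbox{tension structure:} & t(\hat x_i-\hat x_j)/k & t\epsilon R_{ij}
\end{array}
$$
These slopes represent the linear functions $t\ip{\hat y}{z_Q}$ and $t\ip p{\hat x}$.

Each model has $O(N_Q)$ affine pieces. So there is a number $\tau_Q=(k\kappa^{-1}\log M)^{O(1)}$, $\tau_Q\ge k^2$, that bounds the
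time of one pass of $\Refresh(Q)$. This includes reading and updating the edges of $E_Q$, but not the oracle calls. Define
$$
w_Q=T_Q+\frac{144\,\tau_Q}{\kappa\,\epsilon_Q^2},\qquad\theta_Q=\frac t{w_Q},\qquad\nu=\sum_Qw_Q|Q|,\qquad\Phi=\sum_Qw_Q\Phi_Q .
$$
For a suitable constant $c_0$ we have $\nu\le M^{1+o(1)}$. A phase is described in Figure~\ref{fig:phase}.
We stop after the first phase with $t\ge2U\nu M$.

\begin{figure}[!t]
\centering
\framebox{\begin{minipage}{0.95\textwidth}
\begin{itemize}
\item[S0] Prune all models. Then call $\Refresh(Q)$ for each $Q\in\calQ$.
\item[S1] Request a step from the circulation structure. If it declines, request one from the tension structure. If both decline, end the phase.
\item[S2] Call $\Refresh(Q)$ for each $Q$ whose edges have received, in total, at least $\tau_Q$ reports since its last refresh. Go to S1.
\end{itemize}
\end{minipage}}
\caption{\it {\bf $t$-phase.}}
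\label{fig:phase}
\end{figure}

Since $\sum_Q\ip p{z_Q}=0$, equation~\eqref{eq:Laplace} gives
\begin{equation}
\Phi=t\sum\nolimits_Q\Gamma_Q\pm O(\nu\log M).
\label{eq:total}
\end{equation}

\subsection{Progress within a phase}
Fix a term. Let $p^\circ,z^\circ,\Gamma^\circ,\Phi^\circ_Q$ be the values at the end of its last refresh.
The quantities $\hat y,\hat x,u,v,\gamma,D,R$ also refer to that moment. Let $p',\varphi'$ and $z'=\partial\varphi'$
be the changes on $Q$ and $E_Q$ since then, and put
$$
\rho_1=\theta\sum\nolimits_{ij}D_{ij}|\varphi'_{ij}|,\qquad\quad\rho_2=\theta\sum\nolimits_{ij}R_{ij}|p'_i-p'_j| .
$$
Measured with the edge lengths, these changes have total size $L_Q=w_Q\epsilon(\rho_1+\rho_2)$.
In these units an edge moves by at most $2$ from one report to the next. The term is refreshed before it collects
more than $\tau_Q+k^2$ reports. Hence $L_Q\le6\tau_Q$, and by the choice of $w_Q$
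\begin{equation}
\rho_1+\rho_2\le\kappa\epsilon/24 .
\label{eq:stale}
\end{equation}
The first logarithm in~\eqref{eq:Phi} has changed by $\log\E e^{\theta\ip Y{z'}}$, where $Y$ is taken at the last refresh.
By proposition~\ref{prop:return}(b) we have $\sd(\theta\ip Y{z'})\le\rho_1$. By proposition~\ref{prop:LC}(c) the change is at most
$\theta\ip{\hat y}{z'}+\eta\rho_1+6\rho_1^2$. The second logarithm is bounded in the same way, using proposition~\ref{prop:return}(c).
Since $\eta+6(\rho_1+\rho_2)\le\kappa\epsilon/2$, we get
\begin{equation}
w_Q(\Phi_Q-\Phi_Q^\circ)\;\le\;t\ip{\hat y}{z'}+t\ip{p'}{\hat x}+\tfrac\kappa2L_Q .
\label{eq:smooth}
\end{equation}

\begin{proposition}\label{prop:progress}
Let $\Phi_0$ be the potential after the pruning in step S0. If the phase has so far made $s$ steps, and $n_Q$ rounds for each term $Q$, then
$\Phi\le\Phi_0-\kappa s/2-\sum_Qw_Qn_Q/24$.
\end{proposition}
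\begin{proof}
Sum~\eqref{eq:smooth} over all terms and all intervals between their refreshes, including the current intervals.
The linear parts add up to the sum of $\ip\pi{\xi'}$ over all steps, which is at most $-\kappa s$.
The sizes $L_Q$ add up to at most $s$. During refreshes, each round decreases $\Phi_Q$ by at least $1/12$ (proposition~\ref{prop:round}),
and every $N_Q$-th round increases it by at most $N_Q/24$.
\end{proof}

\subsection{End of a phase}
\begin{proposition}\label{prop:end}
When a phase ends, $t\sum_Q\Gamma_Q=O(\nu\log M)$.
\end{proposition}
\begin{proof}
We have $\theta D_{ij}R_{ij}=K\theta\gamma\ge1$, so~\eqref{eq:stale} implies
\begin{equation}
|p'_i-p'_j|\le\epsilon D_{ij},\qquad\quad|\varphi'_{ij}|\le\epsilon R_{ij}.
\label{eq:small}
\end{equation}
Call a pair $(y,x)$ {\em small} for $Q$ if $|y_i-y_j|\le2\epsilon D_{ij}$ and $x=\partial\psi$ with $|\psi_{ij}|\le2\epsilon R_{ij}$, for all $ij\in E_Q$.
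By proposition~\ref{prop:return}(b,c), a small pair satisfies
\begin{equation}
|\ip ux|+|\ip yv|+|\ip yx|\;\le\;(4\epsilon+4\epsilon^2)\sum\nolimits_{ij}D_{ij}R_{ij}\;\le\;5\epsilon\cdot\frac{k^2}2K\gamma\;=\;\frac\gamma2\,.
\label{eq:err}
\end{equation}

Both structures have declined, so we can apply~\eqref{eq:decline} to each.
The circulation structure gives a vector $q\in\R^V$ such that $|(\hat y_Q-q)_i-(\hat y_Q-q)_j|\le\epsilon D_{ij}$ on every clique.
The tension structure gives vectors $r_Q\in\R^{E_Q}$ with $|r_{ij}|\le\epsilon R_{ij}$ and $\sum_Q(\hat x_Q-\partial r_Q)=0$.
By~\eqref{eq:small}, the pair
$$
y_Q=\hat y_Q-q+p'_Q,\qquad\quad x_Q=\partial r_Q+z'_Q
$$
is small. Moreover
$$
\sum_Q\ip{u_Q-y_Q}{v_Q-x_Q}=\Bigl\langle q-p,\;\sum_Q(\hat x_Q-\partial r_Q-z_Q)\Bigr\rangle=0 .
$$
With~\eqref{eq:err} this yields $-\sum_Q\ip{u_Q}{v_Q}\le\frac12\sum_Q\gamma_Q$. By the definition of $\gamma$,
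$$
\sum\nolimits_Q\gamma_Q\le8\sum\nolimits_Q\lambda_Q=80\nu/t .
$$

It remains to pass from the last refreshes to the current point. For each term we have the identity
$$
\ip{p^\circ}{z^\circ}+\ip{\hat y}{z'}+\ip{p'}{\hat x}=\ip pz+\ip u{z'}+\ip{p'}v-\ip{p'}{z'} .
$$
The pair $(p',z')$ is small, so the right side is at most $\ip pz+\gamma/2$.
Combine this with~\eqref{eq:smooth}, with~\eqref{eq:Laplace} for $\Phi^\circ_Q$, and with the bounds $\Gamma^\circ\le\gamma$ and $L_Q\le w_Q$. We get
$$
w_Q\Phi_Q\le t\ip p{z_Q}+\tfrac32t\gamma_Q+O(w_Q|Q|\log M).
$$
Summing gives $\Phi\le O(\nu\log M)$, and the claim follows from~\eqref{eq:total}.
\end{proof}

\subsection{Proof of theorem~\ref{th:L}}
\myparagraph{Range of the potential}
Initially $\Gamma_Q=2U$, so $t\sum_Q\Gamma_Q\le\nu$. At the start of any later phase $t\sum_Q\Gamma_Q=O(\nu\log M)$,
by proposition~\ref{prop:end}. Pruning adds at most $t\sum_Q\lambda_Q=10\nu$. So $\Phi_0\le O(\nu\log M)$ by~\eqref{eq:total}.
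Since $\Gamma_Q\ge0$, equation~\eqref{eq:total} also gives $\Phi\ge-O(\nu\log M)$ at all times.

\myparagraph{Magnitudes}
We assumed above that $\|p\|,\|z\|\le M^{O(1)}$ for every term. For arbitrary $p,z\in H$, the upper bound in~\eqref{eq:quad}
and a Gaussian integral give
$$
\Phi_Q\ge\theta\left((\|p\|^2+\|z\|^2)/(4\Lambda)-2\Lambda\right)-O(k\log M).
$$
So the assumption holds, with a fixed exponent, whenever $\Phi\le\nu M$. Now use induction on time.
Only steps change $p$ and $z$. The bound $\Phi\le\Phi_0\le\nu M$ after a step relies on the assumption only at earlier moments.
Therefore the assumption always holds. By proposition~\ref{prop:LC}(a) and $\gamma\ge\lambda$,
all slopes and lengths then lie in the range required by theorem~\ref{th:DS}.

\myparagraph{Complexity}
There are $O(\log M)$ phases. By proposition~\ref{prop:progress}, each phase makes $O(\nu\kappa^{-1}\log M)$ steps and satisfies
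$\sum_Qw_Qn_Q=O(\nu\log M)$. A round takes time at most $2T_Q+\tau_Q\le2w_Q$.
The final pass of a refresh takes time $\tau_Q$. In step S0 these passes cost at most $\nu$ in total.
In step S2 we charge each of them to $\tau_Q$ reports, and there are $O(\nu\kappa^{-2}\log^2M)$ reports overall.
So the running time is $M^{1+o(1)}$. By the union bound, all randomized subroutines succeed with high probability.

\myparagraph{Accuracy}
After the last phase $\sum_Q\Gamma_Q=O(\nu\log M)/t\le1/(2U)$. For every term and every $q\in[-U,U]^Q$, inequality~\eqref{eq:gap} gives
$$
g_Q(p)-\ip p{z_Q}\;\le\;\Gamma_Q-g^*(z_Q)\;\le\;\Gamma_Q+g_Q(q)-\ip q{z_Q}+\tfrac\delta2|Q|U^2 .
$$
Summing over $Q$ proves~\eqref{eq:cert}.\qed

\section{Deterministic capacity scaling algorithm}\label{sec:det}
We now turn to theorem~\ref{th:det}. In this section $M=n+\sum_Q|Q|^2\beta_Q$.
We maintain bases $y_Q\in B(f_Q)$, initially zero, and write $x=d+\sum_Qy_Q$.
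Let $x^+=\max(x,0)$ and $x^-=\min(x,0)$. For every $S\subseteq V$,
\begin{equation}
f(S)-x^-(V)=x^+(S)-x^-(V-S)+\sum\nolimits_Q\bar f_Q(S\cap Q),
\label{eq:edm}
\end{equation}
and all summands on the right are non-negative. A {\em $\Delta$-phase} starts with $\min f-x^-(V)\le\Delta$ and halves this bound.
Put $L=\lceil3\log_2M\rceil+1$, $\delta=2^{1-L}\Delta$ and $\alpha_Q=2|Q|^2L$.
For capacities $b$ on the ordered pairs of $Q$ let ${\rm cut}_b(S)=\sum_{i\in S,\,j\notin S}b_{ij}$.

\begin{proposition}\label{prop:cap}
In time $O(L\beta_Q)$ one can compute capacities $0\le b_{ij}\le\Delta/4$ such that ${\rm cut}_b\le\bar f_Q$ and
$\min(\bar c_{ij},\Delta)\le\alpha_Q(b_{ij}+\delta)$ for all $i\ne j$.
\end{proposition}
\begin{proof}
Let $k=|Q|$. With the exchange capacity oracle take $b_{ij}=\min(\bar c_{ij},\Delta)/k^2$.

With the minimization oracle, for each $i\in Q$ and each of the $L$ scales $\xi\in\{\delta,2\delta,4\delta,\ldots,\Delta\}$ find a set $S_{i\xi}$
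minimizing $\bar f_Q(S)+\xi|S|$ subject to $i\in S$. (The constraint is enforced by a large linear term.)
Let $b_{ij}=\max\{\xi\mid j\in S_{i\xi}\}/(kL)$, or $b_{ij}=0$ if there is no such $\xi$. For $S\ni i$, optimality and submodularity give
$$
\xi\,|S_{i\xi}-S|\le\bar f_Q(S_{i\xi}\cap S)-\bar f_Q(S_{i\xi})\le\bar f_Q(S).
$$
Summing over $i\in S$ and $\xi$ proves ${\rm cut}_b\le\bar f_Q$. If $j\notin S_{i\xi}$ then comparison with the set $Q$ gives
$\bar c_{ij}\le\bar f_Q(S_{i\xi})\le\xi k$. This implies the second inequality.
\end{proof}

At the start of a phase we add a source $\sf s$ and a sink $\sf t$. We add an arc $({\sf s},i)$ of capacity $-x_i$ whenever $x_i<0$,
and an arc $(i,{\sf t})$ of capacity $x_i$ whenever $x_i>0$. The cut function of each new arc is treated as a further term,
with base $0$ and $\beta_Q=O(1)$.

We keep a circulation in the structure of theorem~\ref{th:DS}. The graph has a clique for each term and a return edge $\sf ts$, whose flow is $v$.
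For each term let $\varphi_{ij}=-\varphi_{ji}$ be the flow sent since its capacities $b$ were last computed.
Put $u_{ij}=b_{ij}+\delta$ and define the slack $s_{ij}=u_{ij}-\varphi_{ij}$. The potential is
$$
\Psi=-\mu v+\sum_Qw_Q\sum_{i,j\in Q:\,i\ne j}\left[\log\frac\Delta{s_{ij}}+\Bigl(\frac{u_{ij}}{s_{ij}}\Bigr)^L\right],
$$
where, for a large constant $C$,
$$
w_Q=\frac{CL\beta_Q}{\kappa|Q|^2},\qquad\quad\mu=\frac{CL^2}\Delta\sum_Qw_Q\alpha_Q|Q|^2 .
$$
Note that $\mu\Delta=M^{1+o(1)}$. Let $G_{ij}=(w_Q/s_{ij})(1+L(u_{ij}/s_{ij})^L)$.
A clique edge $ij$ has slope $G_{ij}-G_{ji}$ and length $G_{ij}+G_{ji}$. The return edge has slope $-\mu$ and length $\mu/2$.

To {\em commit} a term, we clip each $\varphi_{ij}$ to $[-b_{ji},b_{ij}]$ and round it towards zero to a multiple of $\delta$, obtaining $\bar\varphi$.
We then add $\partial\bar\varphi$ to $y_Q$, reset $\varphi$ to zero, recompute $b$, and update the clique.
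Vector $y_Q$ remains a base because ${\rm cut}_b\le\bar f_Q$. The phase consists of the following steps.
\begin{itemize}
\item[S1] Request a step. If the structure declines, commit all terms and end the phase.
\item[S2] For each reported edge, store its current slacks and update its slope and length.
\item[S3] Commit each term whose stored slacks satisfy $\sum_{i\ne j}(u_{ij}/s_{ij})^L\ge2|Q|^2(\log(2\alpha_Q)+2)$. Go to S1.
\end{itemize}

\begin{proposition}\label{prop:det}
A $\Delta$-phase takes time $M^{1+o(1)}$ and ends with $\min f-x^-(V)\le\Delta/2$.
After $O(\log(MU))$ phases a minimizer of $f$ can be extracted in time $M^{1+o(1)}$.
\end{proposition}
This is proved in Appendix~C, and it implies theorem~\ref{th:det}.

\section{Conclusions and future work}
We showed that each term of a submodular sum can be charged separately, with the number of evaluations currently needed
to minimize that term alone. The bounds are theoretical, since the underlying data structures are not practical at present.

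Two gaps remain. The arithmetic cost $|Q|^{c_0}$ in theorem~\ref{th:main} is far above the $\tilde O(|Q|^3)$ known for one term,
and we do not know whether time $(n+\sum_Q(|Q|^2EO_Q+|Q|^3))^{1+o(1)}$ is possible.
Also, theorem~\ref{th:main} assumes polynomially bounded values. It would be good to obtain the dependence on $\log U$ of theorem~\ref{th:det}
without increasing the number of oracle calls.

\section*{Appendix A: Proof of proposition~\ref{prop:SF}}
The feasible flows form an integer polytope~\cite{EG}. Multiply the costs by a large integer and add smaller independent random integers.
By the isolation lemma for bounded integer vectors~\cite{KS}, polynomially bounded numbers suffice to make the optimum $x^*$ unique
with high probability, while keeping it optimal for the original costs. Multiply the costs by a further $4U$, and call the result $c$.
Now $x^*$ stays optimal if any single cost changes by $\pm1$.

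For an arc $e=ij$ define the non-negative $L$-convex term $g_e(p)=\max\{x(p_i-p_j-c_e)\mid l_e\le x\le u_e\}$.
Let $g^c=\sum_eg_e+\sum_Q\hat f_Q$. By LP duality, $\min g^c=-\ip c{x^*}$.
Some minimizer of $g^c$ has $\|p\|_\infty\le n\|c\|_\infty$. Indeed, if two consecutive values of a minimizer differ by more than $\|c\|_\infty$,
then $g^c$ is an affine function of this difference on $[\|c\|_\infty,\infty)$. By optimality it is constant there, so the difference can be reduced.

Apply theorem~\ref{th:L} to $g^c$, and write $z_e=\tilde x_e(\chi_i-\chi_j)$. Fix an arc $e=ij$ and a sign $\sigma=\pm1$.
Let $c'$ be obtained from $c$ by adding $\sigma$ to $c_e$, and let $q$ be a polynomially bounded minimizer of $g^{c'}$.
On the right side of~\eqref{eq:cert} use $q-\sigma\chi_i$ for the term $e$ and $q$ for all other terms. This gives
$$
-\ip c{x^*}\;\le\;g^c(p)\;\le\;g^{c'}(q)+\sigma\tilde x_e+1/U'\;=\;-\ip c{x^*}+\sigma(\tilde x_e-x^*_e)+1/U' .
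$$
So $|\tilde x_e-x^*_e|\le1/U'$, and rounding $\tilde x$ gives $x^*$.

\section*{Appendix B: Proof of proposition~\ref{prop:LC}}
Let $x_0$ minimize $W$. Convexity and integration by parts give
\begin{equation}
\E W(X)-\min W\le\E\ip{\nabla W(X)}{X-x_0}=\dim H\le k .
\label{eq:EW}
\end{equation}
We also use three facts from~\cite[Section~5]{LV07} about a real log-concave variable $\xi$ with mean $0$ and variance $1$.
Its density is at most $1$; $\Pr[\xi\ge0]\ge1/e$; and $\Pr[|\xi|>s]\le e^{1-s}$.
Linear functions of $X$ are log-concave.

\myparagraph{Proof of part (a)}
By~\eqref{eq:EW} and the bounds on $W$, both $\E\|X\|^2$ and $\|x_0\|$ are at most $P^{O(1)}$.
Convexity gives $\|\nabla W(x)\|\le6P(1+\|x\|)$. For a unit vector $q$, integration by parts gives
$\E[\ip q{\nabla W(X)}\ip q{X-\E X}]=1$. So $\sd\ip qX\ge P^{-O(1)}$ by the Cauchy--Schwarz inequality.
Finally, $W-\min W\le1$ on a ball of radius $P^{-O(1)}$ around $x_0$, while $W(x)-\min W\ge\max(0,\|x\|^2/P-2P)$ everywhere.
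Hence $P^{-O(k)}\le Ze^{\min W}\le P^{O(k)}$.

\myparagraph{Proof of part (b)}
The value of $l$ at a central point is at most $\E l(X)+\sd(l(X))/10$. So $l(X)\ge\min W+10k$ with probability at least $1/e-1/10$.
By~\eqref{eq:EW}, $W(X)\ge\min W+9k$ with probability at most $1/9$. Thus $l(X)\ge W(X)+1$ with probability at least $0.15$,
and $Z$ is multiplied by at most $1-0.15(1-1/e)<e^{-1/12}$.

\myparagraph{Proof of part (c)}
The tail bound gives $\E|\xi|^j\le e\,j!$. Hence $\E e^{\sigma\xi}\le1+e\sum_{j\ge2}\sigma^j\le1+6\sigma^2$.

\myparagraph{Proof of part (d)}
The minimum is approximated by the ellipsoid method. By~\cite{LV06}, a log-concave density given by an evaluation oracle can be rounded and
sampled in time polynomial in the dimension, in the logarithm of the inverse error, and in the logarithms of its size parameters.
These parameters are $P^{O(1)}$ by the proof of (a). The empirical mean and covariance of $(k\eta^{-1}\log P)^{O(1)}$ samples are accurate enough,
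by the tail bound; we take $\hat\Sigma$ to be twice the empirical covariance.

\section*{Appendix C: Proof of proposition~\ref{prop:det}}
Write $k=|Q|$. We use the inequality $\bar f_Q\le{\rm cut}_{\bar c}$ from~\cite{Devanur}. It holds because a set $S\ne\varnothing,Q$ equals
$\bigcup_{i\in S}\bigcap_{j\notin S}S_{ij}$, where $S_{ij}$ attains $\bar c_{ij}$.

\myparagraph{Steps}
Between updates the flow on a clique edge moves by at most $2/\ell_e$. So each slack stays within a factor $1\pm2/w_Q$ of its stored value.
As $w_Q\ge CL/\kappa$, the numbers $G_{ij}$ and $(u_{ij}/s_{ij})^L$ stay within a factor $1\pm\kappa/2$ of their stored values.
The derivative of $\Psi$ along an edge $e$ therefore differs from its slope by at most $\kappa\ell_e/2$. So each step decreases $\Psi$ by at least $\kappa/2$.
Step S3 keeps $\sum_{i\ne j}(u_{ij}/s_{ij})^L=O(k^2L)$, and hence $u_{ij}/s_{ij}=O(1)$.
Also $s_{ij}\le u_{ij}+u_{ji}\le\Delta$. In units of $\Delta$, all slopes and lengths are thus in the range required by theorem~\ref{th:DS}.

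\myparagraph{Commits}
We have $|\varphi_{ij}-\bar\varphi_{ij}|\le2\delta$. After a commit the residual function is at least ${\rm cut}_{b-\bar\varphi}$,
where $0\le b-\bar\varphi\le\Delta/2$. By proposition~\ref{prop:cap} the new values $u'$ satisfy $b_{ij}-\bar\varphi_{ij}\le\alpha_Qu'_{ij}$.
So the old slack satisfies $s_{ij}\le\alpha_Qu'_{ij}+3\delta\le2\alpha_Qu'_{ij}$, and the new slack is $u'_{ij}$.
Each logarithm in $\Psi$ thus grows by at most $\log(2\alpha_Q)$, and each power becomes $1$.
Hence a commit in step S3 decreases $\Psi$ by at least $w_Qk^2$. It takes time $O(L\beta_Q+k^2/\kappa)=O(w_Qk^2)$.

\myparagraph{Complexity}
Let $x$ denote the vector at the start of the phase. Let $err$ be the sum of $|\varphi_{ij}-\bar\varphi_{ij}|$ over all edges and all commits so far.
For $S\subseteq V$ let $res(S)$ be the sum, over all terms including the new ones, of $\bar f_Q-\partial\varphi$ evaluated at $(S\cup\{{\sf s}\})\cap Q$.
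By~\eqref{eq:edm} and flow conservation,
\begin{equation}
|\,f(S)-x^-(V)-v-res(S)\,|\le err .
\label{eq:res}
\end{equation}
We have $res(S)\ge-O(M\delta)$. Taking a minimizer for $S$ gives $v\le\Delta+err+O(M\delta)$.
Initially $\Psi\le\mu\Delta$, and always $\Psi\ge-\mu v$. So $\Psi$ has decreased by at most $\mu(\Delta+v)$, and therefore
$err\le\delta\mu(\Delta+v)+O(M\delta)$. Since $\delta\mu\le M^{-2+o(1)}$, these inequalities give $v\le2\Delta$ and $err=o(\Delta)$.
The total decrease of $\Psi$ is then at most $3\mu\Delta=M^{1+o(1)}$, which proves the time bound.

\myparagraph{End of the phase}
When the structure declines, \eqref{eq:decline} gives node values $q$ with $q_{\sf s}-q_{\sf t}\ge\mu/2$
and $q_i-q_j\le2G_{ij}$ for all ordered pairs in all cliques. Cut $q$ at a uniformly random level between $q_{\sf t}$ and $q_{\sf s}$.
The pair $(i,j)$ leaves the upper side with probability at most $4G_{ij}/\mu$.
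So the expected sum of $\alpha_Qu_{ij}+s_{ij}$ over the leaving pairs is at most
$$
\frac4\mu\sum_Q\sum_{i\ne j}(\alpha_Qu_{ij}+s_{ij})G_{ij}=\frac1\mu\sum_QO(w_Q\alpha_Qk^2L^2)\le\frac\Delta4 .
$$
Fix a cut $S\cup\{{\sf s}\}$ attaining this bound. Its leaving pairs have $\alpha_Qu_{ij}<\Delta$, so $\bar c_{ij}\le\alpha_Qu_{ij}$.
Also $-\varphi_{ij}\le s_{ij}$. Thus $res(S)\le\Delta/4$, and~\eqref{eq:res} gives $f(S)\le x^-(V)+v+\Delta/4+err$.

After the final commits, the committed flows respect the capacities of the source and sink arcs.
They are conserved on $V$ up to a total error of $2\,err$, and their value is at least $v-err$.
So $x^-(V)$ has grown by at least $v-O(err)$. The new gap is at most $\Delta/4+o(\Delta)\le\Delta/2$.

\myparagraph{Extracting a minimizer}
After $O(\log(MU))$ phases the gap is below $\delta=2^{1-L}$. Apply proposition~\ref{prop:cap} with $\Delta=1$.
Let $S$ be the set of nodes reachable from $\{i\mid x_i<-\delta\}$ along pairs with $b_{ij}>\delta$.
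For a minimizer $S^*$, every summand in~\eqref{eq:edm} is below $\delta$. Hence $S\subseteq S^*$, and $x_i<\delta$ on $S$.
Every pair leaving $S$ has $\bar c_{ij}\le2\alpha_Q\delta$. Now~\eqref{eq:edm} gives $f(S)-x^-(V)=O(ML\delta)<1$, so $S$ is a minimizer.

\end{document}
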